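\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp threshold for index-based inference on network data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Randi\'c index and similar summary statistics are used to compare networks and to judge whether a network is an Erd\H{o}s--R\'enyi graph. We determine when one network can support such a conclusion for all indices of this kind at once. Edges are independent with probabilities $p_nf_{ij}$, where $p_n\ge 1/n$ and $\epsilon\in[0,1)$ are known and the $f_{ij}\in[\epsilon,1]$ are arbitrary. The distance between two models is the largest difference in the mean of an index, divided by $n^2p_n$, over all indices that ignore node labels and change by at most one when an edge is changed. For this distance we prove a sharp threshold at $np_n=c_\epsilon\log n$, where $c_\epsilon$ is explicit and $c_0=e/2$. Below the threshold, estimation, goodness-of-fit testing and two-sample testing are possible at a polynomial rate, by procedures that are not computationally efficient. Above it, uniformly consistent estimation, testing of the Erd\H{o}s--R\'enyi model and two-sample testing are all impossible. We also find the sharp threshold for each null hypothesis $f_{ij}\equiv q\in(\epsilon,1)$.
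\end{abstract}

\section{Introduction}

A large network is usually studied through a few numerical summaries. The analyst computes them for the observed network, compares them with their values under a model or in a second network, and draws a conclusion about how the data were generated. In most applications there is one observation of each network, and the node labels carry no information.

The Randi\'c index \cite{R75} and the harmonic index \cite{F87} are standard summaries. Mart\'inez-Mart\'inez et al.\ \cite{MMRS20} observed by simulation that the Randi\'c index of an Erd\H{o}s--R\'enyi graph with $n$ nodes and large mean degree is close to $n/2$. Yuan \cite{Y23} derived the limits of both indices and their variants in the inhomogeneous Erd\H{o}s--R\'enyi graph with edge probabilities $p_nf_{ij}$, assuming that the $f_{ij}$ are bounded away from zero and that $np_n\log2\ge\log n$. Sparse homogeneous graphs are treated in \cite{ESS24}. Yuan proposed to use the indices to decide whether real networks follow the Erd\H{o}s--R\'enyi model, and noted that a formal test was missing.

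Agreement in one index says little about the others. For example, a network with two equal communities can have the same limiting Randi\'c index as an Erd\H{o}s--R\'enyi graph. To accept a model, one would like to know that it reproduces \emph{every} index of this kind, including those that nobody has computed. Can a single network give such a guarantee, without any structural assumption on $f$?

Earlier tests restrict the statistic or the alternative. Ghoshdastidar et al.\ \cite{GGCL17} compare two networks through a statistic fixed in advance, and point out that models which agree in that statistic cannot be told apart in this way. Tests and detection thresholds for block model alternatives appear in \cite{BS16,MNS15,BMNN16}. Two-sample tests without node correspondence are studied for block models in \cite{NMA24} and for graphon models in \cite{D26}. For arbitrary edge probabilities, separation in the Frobenius norm is too much to ask of one observation per model \cite{GGCL20}.

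In this paper we answer the question for all indices that, like the Randi\'c index, ignore labels and change by at most one when an edge is changed. For $\epsilon\le f_{ij}\le1$ and $np_n\ge1$, the answer changes from yes to no at $np_n=c_\epsilon\log n$, and we compute $c_\epsilon$. It is the \emph{sparse} side on which the guarantee is available. There, a block model fitted to one network reproduces the means of all the indices, and this yields goodness-of-fit and two-sample tests. On the dense side, we construct random models that differ from the Erd\H{o}s--R\'enyi model in some index by a constant multiple of the number of edges, although their mixture is asymptotically indistinguishable from it. We are not aware of an earlier threshold for this problem.

Section \ref{main} states the results. Section \ref{data} evaluates the threshold for the networks examined in \cite{Y23}. The proofs are in Section \ref{proof}.

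\medskip
Notations: We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, $a_-=(-a)_+$ and $0\log0=0$. Total variation distance and Kullback--Leibler divergence are denoted by $\TV$ and $\KL$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameters that are declared fixed. Inequalities are asserted for large $n$. A term $o_P(1)$ tends to zero in probability.

\section{Stable indices and the threshold}\label{main}

Fix $\epsilon\in[0,1)$. Let $\F$ be the set of arrays $f=(f_{ij})_{i\ne j\in[n]}$ with $f_{ij}=f_{ji}\in[\epsilon,1]$. For $p_n\in(0,1]$, the graph $\mathcal G(n,p_n,f)$ has independent edge indicators $A_{ij}$, $i<j$, with
\[
\PP(A_{ij}=1)=p_nf_{ij}.
\]
We write $P_f$ for its law and $\E_f$ for expectation. A number $q\in[\epsilon,1]$ also denotes the constant array, so $P_q$ is an Erd\H{o}s--R\'enyi law. The values of $p_n$ and $\epsilon$ are known.

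A real function $T$ of graphs on $[n]$ is a \emph{stable index} if it is invariant under relabelling the nodes and changes by at most $1$ when one edge is added or removed. With $d_i$ the degree of node $i$, the Randi\'c index and the harmonic index are
\[
\mathcal R=\sum_{\{i,j\}\text{ edge}}\frac1{\sqrt{d_id_j}},\qquad
\mathcal H=\sum_{\{i,j\}\text{ edge}}\frac2{d_i+d_j}.
\]
Both are stable. Indeed, a new edge contributes a term in $(0,1]$. At an endpoint of previous degree $b\ge1$, the old terms lose at most $b(b^{-1/2}-(b+1)^{-1/2})\le1/2$ in $\mathcal R$, and at most $2b/((b+1)(b+2))\le1/3$ in $\mathcal H$. Other stable indices are the number of edges, the number of components, the matching number, the independence number and the maximum cut.

We compare two models by
\begin{equation}\label{dist}
D(f,g)=\frac1{n^2p_n}\max_{T\text{ stable}}\,|\E_fT-\E_gT|.
\end{equation}
The maximum exists because the stable indices that vanish on the empty graph form a compact set. The function $D$ is a pseudometric, and it vanishes exactly when the two unlabelled graphs have the same law. By Kantorovich duality, $n^2p_nD(f,g)$ is the least expected number of edge changes needed to make a sample from $P_f$ isomorphic to a coupled sample from $P_g$. Thus $D$ is the transport distance for the normalized edit distance used by Bollob\'as and Riordan \cite{BR11} to compare sparse models; see also \cite{H19}.

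The threshold involves the constants
\[
s_\epsilon=\frac{-\epsilon\log\epsilon}{1-\epsilon},\qquad
I_\epsilon(q)=-q\log q-(1-q)s_\epsilon .
\]
The function $I_\epsilon$ is strictly concave on $[\epsilon,1]$ and vanishes at both ends. Its maximizer and maximum are
\[
q_*=e^{s_\epsilon-1}\in(\epsilon,1),\qquad I_\epsilon^*=e^{s_\epsilon-1}-s_\epsilon .
\]
The number $I^*_\epsilon$ is the capacity of the Poisson channel with intensity in $[\epsilon,1]$ \cite{K78,D80}. We put $c_\epsilon=1/(2I_\epsilon^*)$.

The \emph{risk} of a test is its largest type I error plus its largest type II error. Arrays in a hypothesis always range over $\F$. The first theorem concerns a given Erd\H{o}s--R\'enyi model.

\begin{Theorem}\label{thm:er}
Fix $0\le\epsilon<q<1$ and $0<\delta<1$. There are constants $a,\eta>0$ with the following properties.

\smallskip\noindent
{\rm(I)} Suppose $1\le np_n\le(1-\delta)\dfrac{\log n}{2I_\epsilon(q)}$. Then some test of $H_0:f=q$ against $H_1:D(f,q)\ge n^{-a}$, based on one graph, has risk $O(n^{-a})$.

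\smallskip\noindent
{\rm(II)} Suppose $np_n\ge(1+\delta)\dfrac{\log n}{2I_\epsilon(q)}$. Then there are probability measures $\Pi_n$ on $\F$ such that
\begin{equation}\label{hidden}
\Pi_n\Big(\min_{q'\in[\epsilon,1]}D(f,q')\ge\eta\Big)\to1
\qquad\text{and}\qquad
\TV\Big(\int P_f\,d\Pi_n(f),\,P_q\Big)\to0 .
\end{equation}
In particular, every test of $H_0:f=q$ against $H_1:D(f,q)\ge\eta$ has risk at least $1-o(1)$.
\end{Theorem}

Part (II) applies to every test, whether or not it is built from indices. The second theorem treats estimation, composite null hypotheses and the comparison of two networks.

\begin{Theorem}\label{thm:all}
Fix $0\le\epsilon<1$ and $0<\delta<1$. There are constants $a,\eta>0$ with the following properties.

\smallskip\noindent
{\rm(I)} Suppose $1\le np_n\le(1-\delta)c_\epsilon\log n$.
\begin{enumerate}
\item[\rm(a)] Some estimator $\hat f\in\F$ based on one graph satisfies $\sup_{f}\E_fD(\hat f,f)=O(n^{-2a})$.
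\item[\rm(b)] For every nonempty $\mathcal M\subset\F$, some test of $f\in\mathcal M$ against $\inf_{g\in\mathcal M}D(f,g)\ge n^{-a}$ has risk $O(n^{-a})$.
\item[\rm(c)] Given two independent graphs with laws $P_f$ and $P_g$, some test of $D(f,g)=0$ against $D(f,g)\ge n^{-a}$ has risk $O(n^{-a})$.
\end{enumerate}
{\rm(II)} Suppose $np_n\ge(1+\delta)c_\epsilon\log n$. Then every estimator $\hat f\in\F$ satisfies
\[
\sup_f\E_fD(\hat f,f)\ge\eta/2-o(1).
\]
With separation $\eta$ in place of $n^{-a}$, every test has risk at least $1-o(1)$ in problem {\rm(c)}, and also in problem {\rm(b)} when $\mathcal M$ is the set of constant arrays.
\end{Theorem}

Some values are $c_0=e/2\approx1.36$, $c_{0.01}\approx1.48$, $c_{0.1}\approx2.28$ and $c_{0.5}\approx11.7$. The constant $c_\epsilon$ increases with $\epsilon$. Hence for $\epsilon\ge0.01$, part (I) covers the whole range $1\le np_n<\log n/\log2$ excluded in \cite{Y23}. Part (I)(a) does not say that the entries of $f$ can be estimated. It says that the fitted model has nearly the correct mean for every stable index. Our procedures use exhaustive search, and we do not optimize $a$ or $\eta$.

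The positive results come from an approximation theorem. Call $g\in\F$ a \emph{block model with $K$ blocks} if $g_{ij}$ depends only on $\lceil iK/n\rceil$ and $\lceil jK/n\rceil$. For a reference value $q\in(0,1)$, let
\[
\phi(x)=x\log(x/q)-x+q\ge0 .
\]

\begin{Theorem}\label{thm:block}
Fix $q\in(0,1)$, $0<\zeta<\kappa\le1$ and $C_0>0$. There is $a>0$ with the following property. If $1\le np_n\le C_0\log n$ and $f\in\F$ satisfies
\begin{equation}\label{rowinfo}
\max_i\ p_n\sum_{j\ne i}\phi(f_{ij})\le(\kappa-\zeta)\log n,
\end{equation}
then $D(f,g)=O(n^{-a})$ for some block model $g$ with at most $n^\kappa$ blocks.
\end{Theorem}

Block models are commonly used to approximate smooth graphons \cite{OW14,KTV17}. Theorem \ref{thm:block} needs no smoothness, because it approximates the law of the unlabelled graph rather than the array $f$.

The theorem also explains why denser graphs are harder. The left side of (\ref{rowinfo}) bounds, up to a negligible term, the information that the neighbours of a node carry about its row of $f$. For $q=q_*$ it is at most $np_nI^*_\epsilon$. The indices can therefore distinguish about $K=\exp(np_nI_\epsilon^*)$ kinds of nodes. A model with $K$ blocks has about $K^2$ parameters, while the graph has $n^{1+o(1)}$ edges. The threshold is the point at which $K=\sqrt n$.

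The case $\epsilon=0$ has a simple form. Take $q=1/\Lambda$ and $p_n=\Lambda\bar d/n$ in Theorem \ref{thm:er}, so that $np_nI_0(q)=\bar d\log\Lambda$.

\begin{Corollary}\label{cor}
Fix $\Lambda>1$ and $0<\delta<1$, and let $1\le\bar d\le n/\Lambda$. Consider testing the Erd\H{o}s--R\'enyi graph with edge probability $\bar d/n$ against graphs with independent edges of probabilities at most $\Lambda\bar d/n$. There are $a,\eta>0$ such that the following holds. If $\Lambda^{\bar d}\le n^{(1-\delta)/2}$, some test has risk tending to $0$ at separation $D\ge n^{-a}$. If $\Lambda^{\bar d}\ge n^{(1+\delta)/2}$, every test has risk at least $1-o(1)$ at separation $D\ge\eta$.
\end{Corollary}

\section{Real data illustration}\label{data}

Corollary \ref{cor} associates with a network of size $n$ and mean degree $\bar d$ the critical factor $\Lambda^*=n^{1/(2\bar d)}$. Table \ref{tab} evaluates it from the sizes and rounded densities reported in \cite{Y23}, with $\bar d=(n-1)\times\text{density}$. We have not run a test on these networks. The theory is asymptotic, so the figures only indicate scale.

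\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
network & $n$ & density & $\bar d$ & $\Lambda^*$\\ \hline
karate & 34 & 0.134 & 4.4 & 1.49\\ \hline
macaque & 45 & 0.251 & 11.0 & 1.19\\ \hline
UKfaculty & 81 & 0.175 & 14.0 & 1.17\\ \hline
enron & 184 & 0.130 & 23.8 & 1.12\\ \hline
USairports & 755 & 0.016 & 12.1 & 1.32\\ \hline
immuno & 1316 & 0.0072 & 9.5 & 1.46\\ \hline
yeast & 2617 & 0.003 & 7.8 & 1.65\\ \hline
\end{tabular}
\caption{The critical factor for seven real networks.}\label{tab}
\end{table}

In \cite{Y23}, `macaque' and `UKfaculty' were regarded as Erd\H{o}s--R\'enyi samples in the sense that their Randi\'c indices are near $n/2$. The formula suggests that extending such a conclusion to all stable indices would require prior knowledge that no edge probability exceeds the mean by more than about $20\%$. This limitation concerns accepting the model. A discrepant index remains valid evidence against it.

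\section{Proof of main results}\label{proof}

The strategy is as follows. (a) We replace the rows of $f$, one group of nodes at a time, by copies of a random sample of rows. This proves Theorem \ref{thm:block}. (b) We fit a block model by minimum distance, which gives the positive results. (c) We prove a criterion that turns a Kullback--Leibler divergence slightly below $n$ into a vanishing total variation distance. (d) We apply it to a random model with two scales of blocks, which gives the negative results.

Write $p=p_n$ and $d=np\ge1$. Coupling each edge separately gives
\begin{equation}\label{l1}
D(f,g)\le\frac1{n^2}\sum_{i<j}|f_{ij}-g_{ij}|\le\frac12 .
\end{equation}
Fix $q\in(0,1)$. For a finite set $\mathcal J$ and $x\in[0,1]^{\mathcal J}$, let $P_x$ be the law of independent Bernoulli$(px_e)$ variables. Let $Q$ be this law when all $x_e=q$, and put $\ell_x=dP_x/dQ$. Direct calculation gives
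\begin{equation}\label{inner}
\int\ell_x\ell_y\,dQ=\prod_{e\in\mathcal J}\big(1+\lambda(x_e-q)(y_e-q)\big),\qquad
\lambda=\frac p{q(1-pq)}\le\frac{Cd}n ,
\end{equation}
and every factor is nonnegative.

For $0<\theta\le1$, put $\psi_\theta(x)=x(x/q)^\theta-x-\theta(x-q)$. Taylor's formula in $\theta$ shows that
\begin{equation}\label{psi}
0\le\psi_\theta(x)\le\theta\phi(x)+C\theta^2,\qquad 0\le x\le1 .
\end{equation}
One coordinate contributes the factor $px(x/q)^\theta+(1-pq)(1+y)^{1+\theta}$ to $\int\ell_x^{1+\theta}dQ$, where $y=p(q-x)/(1-pq)$. Since $(1+y)^{1+\theta}\le(1+y)(1+\theta y)$, this factor is at most $1+p\psi_\theta(x)+Cp^2$. Hence
\begin{equation}\label{renyi}
\int\ell_x^{1+\theta}dQ\le\exp\Big(p\sum_{e\in\mathcal J}\psi_\theta(x_e)+C|\mathcal J|p^2\Big).
\end{equation}
Finally, convexity gives $x\log x\le-(1-x)s_\epsilon$ on $[\epsilon,1]$, so
\begin{equation}\label{chord}
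\phi(x)\le I_\epsilon(q)+(x-q)\log(q_*/q),\qquad\epsilon\le x\le1 .
\end{equation}

\subsection{Approximation by block models}

The first lemma is a version, for sampling without replacement, of the soft covering lemma of Wyner \cite{W75} and Han and Verd\'u \cite{HV93}.

\begin{Lemma}\label{lem:cover}
Let $P_1,\dots,P_m$ have densities $\ell_1,\dots,\ell_m$ with respect to $Q$, and let $P_I=|I|^{-1}\sum_{i\in I}P_i$. Let $u>0$ and
\begin{equation}\label{tau}
\tau\ge\max_iP_i(\ell_i>u)+\sqrt{u/k}.
\end{equation}
If $I$ is a uniformly random subset of $[m]$ of a given size $t\ge k$, then $\E\,\TV(P_I,P_{[m]})\le\tau$.
\end{Lemma}

\begin{proof}
Split $\ell_i$ into $\ell_i\one[\ell_i>u]$ and $\ell_i'=\ell_i\one[\ell_i\le u]$. The first parts contribute at most $2\max_iP_i(\ell_i>u)$ to the expected $L^1(Q)$ distance. At each point, the mean of the $\ell_i'$ over $I$ has variance at most $(tm)^{-1}\sum_i\ell_i'^2$, and the integral of this bound is at most $u/t$. By the Cauchy--Schwarz inequality, the second parts contribute at most $\sqrt{u/k}$.
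\end{proof}

\begin{Lemma}\label{lem:replace}
Let $U\subset[n]$ have size $m\ge k$. Suppose $g,g'\in\F$ agree on the pairs outside $U$ and equal $1$ on the pairs inside $U$. For $i\in U$, let $P_i$ and $P_i'$ be the laws, under $g$ and $g'$, of the set of neighbours of $i$ outside $U$. If {\rm(\ref{tau})} holds for both families, then
\[
D(g,g')\le\frac{3m}n\Big(\TV(P_U,P'_U)+2\tau+\frac km\Big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
We generate the neighbour sets of both graphs in random order. At step $t=1,\dots,m$, let $I_t$ and $I_t'$ be the sets of nodes of $U$ not yet treated in the two graphs. Draw $(N_t,N'_t)$ from a maximal coupling of $P_{I_t}$ and $P'_{I_t'}$. Choose $i_t\in I_t$ with probability proportional to $P_{i_t}(N_t)$, and give it the neighbour set $N_t$. Choose $i'_t\in I_t'$ in the same way.

Given the past, $i_t$ is uniform on $I_t$, and given also $i_t$, the set $N_t$ has law $P_{i_t}$. So the neighbour sets have the correct joint law in each graph, and $I_t$, $I'_t$ are uniform subsets of size $m-t+1$. Put $\rho_t=\PP(N_t\ne N_t')$. By Lemma \ref{lem:cover},
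\[
\rho_t\le\TV(P_U,P_U')+2\tau\qquad\text{whenever }m-t+1\ge k .
\]
Since $\E|N_t|^2$ and $\E|N'_t|^2$ are at most $d^2+d\le2d^2$, we have $\E|N_t\triangle N_t'|\le3d\sqrt{\rho_t}$.

Use the same edges outside $U$ in both graphs, and copy the edges inside $U$ through the bijection $i_t\mapsto i_t'$. After this relabelling the graphs differ in $\sum_t|N_t\triangle N_t'|$ edges, which bounds the difference of any stable index. Jensen's inequality and division by $nd$ finish the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:block}:}
Let $r=\lfloor n^{\zeta/10}\rfloor$ and $k=\lfloor n^{\kappa-\zeta/5}\rfloor$. Split $[n]$ into the $rk$ intervals on which $\lceil irk/n\rceil$ is constant. Their sizes differ by at most one. Let $V_1,\dots,V_r$ be the successive unions of $k$ intervals, and let $m_s=|V_s|$. Then $m_s\le2n/r$ and $k/m_s\le2n^{-\zeta/10}$.

Independently for each $s$, draw $k$ nodes of $V_s$ without replacement and assign them as representatives to the $k$ intervals of $V_s$. Let $\pi(i)$ be the representative of the interval containing $i$. Put $\pi_s(i)=\pi(i)$ for $i\in V_1\cup\dots\cup V_s$, and $\pi_s(i)=i$ otherwise. For $0\le s\le r$, define
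\[
g^s_{ij}=\begin{cases}f_{\pi_s(i)\pi_s(j)},& i,j\text{ in different groups},\\ 1,& i,j\text{ in the same group.}\end{cases}
\]
Then $g^r$ is a block model with $rk\le n^\kappa$ blocks, and $D(f,g^0)\le1/r$ by (\ref{l1}).

Fix $s\ge1$. For $i\in V_s$, let $x_i=(g^{s-1}_{ij})_{j\notin V_s}$. The corresponding row of $g^s$ is $x_{\pi(i)}$. Let $\mathcal E_s$ be the event that
\[
p\sum_{j\notin V_s}\phi(x_{ij})\le(\kappa-4\zeta/5)\log n\qquad\text{for all }i\in V_s .
\]
It depends only on the representatives of the earlier groups. For $i\in V_s$ and $t<s$, consider the mean of $\phi(f_{iv})$ over the representatives $v$ of $V_t$. By Hoeffding's inequality for sampling without replacement \cite{H63}, it exceeds the mean over all $v\in V_t$ by more than $k^{-1/4}$ with probability at most $e^{-c\sqrt k}$. Weighting the representatives by their interval sizes changes it by $O(k/m_t)$. Hence (\ref{rowinfo}) and a union bound give $\PP(\mathcal E_s^c)\le n^{-2}$.

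Take $\theta>0$ to be a sufficiently small constant. On $\mathcal E_s$, (\ref{psi}), (\ref{renyi}) and $d\le C_0\log n$ give
\[
\int\ell_{x_i}^{1+\theta}dQ\le Cn^{\theta(\kappa-3\zeta/5)},\qquad i\in V_s .
\]
With $u=n^{\kappa-2\zeta/5}$, Markov's inequality gives $P_{x_i}(\ell_{x_i}>u)\le Cn^{-\theta\zeta/5}$. Also $\sqrt{u/k}\le Cn^{-\zeta/10}$. So (\ref{tau}) holds for the rows of both $g^{s-1}$ and $g^s$ with $\tau=Cn^{-c}$.

Now average over the representatives of $V_s$. By Lemma \ref{lem:cover}, on $\mathcal E_s$ the expected total variation distance between the two mean row laws is at most $\tau+k/m_s$. The second term accounts for the unequal interval sizes. Lemma \ref{lem:replace} and Jensen's inequality yield
\[
\E D(g^{s-1},g^s)\le\frac{3m_s}n\Big(3\tau+\frac{2k}{m_s}\Big)^{1/2}+n^{-2}.
\]
Summing over $s$ gives $\E D(f,g^r)=O(n^{-a})$ for some $a>0$. Some choice of representatives achieves this bound. \qed

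\subsection{Below the threshold}

The estimator is a minimum distance estimator in the manner of Yatracos \cite{Y85}.

\begin{Lemma}\label{lem:fit}
Let $1\le K\le n$, and let $\mathcal B_K$ be the set of block models with at most $K$ blocks. There is an estimator $\hat f\in\mathcal B_K$ such that, for all $f\in\F$,
\[
\E_fD(\hat f,f)\le3\inf_{g\in\mathcal B_K}D(f,g)+CK\sqrt{\frac{\log n}n}.
\]
\end{Lemma}

\begin{proof}
Let $\mathcal N$ consist of the members of $\mathcal B_K$ with entries in $\{\epsilon+(1-\epsilon)l/n:l=0,\dots,n\}$. Then $|\mathcal N|\le K(n+1)^{K^2}$. By (\ref{l1}), every member of $\mathcal B_K$ is within $1/n$ of $\mathcal N$. For each pair in $\mathcal N$, choose a stable index attaining (\ref{dist}), and call the resulting family $\mathcal T$. For the observed graph $G$ and $g\in\F$, put
\[
\Delta(g)=\frac1{nd}\max_{T\in\mathcal T}|T(G)-\E_gT|,
\]
and let $\hat f$ minimize $\Delta$ over $\mathcal N$. For $g\in\mathcal N$,
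\[
D(\hat f,g)\le\Delta(\hat f)+\Delta(g)\le2\Delta(g)\le2\Delta(f)+2D(f,g).
\]
Thus $D(\hat f,f)\le3D(f,g)+2\Delta(f)$.

To bound $\Delta(f)$, reveal the pairs $e$ one at a time. The martingale differences of a stable index have the form $b_e(A_e-pf_e)$, where $b_e$ is predictable and $|b_e|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E_fe^{t(T-\E_fT)}\le e^{t^2nd}$ for $|t|\le1$. Put $N=\log(2|\mathcal T|)\le CK^2\log n$. If $N>nd$, the lemma follows from $D\le1/2$. Otherwise, Jensen's inequality with $t=\sqrt{N/(nd)}$ gives
\[
\E_f\Delta(f)\le\frac{N+t^2nd}{t\,nd}=2\sqrt{\frac N{nd}} .\qedhere
\]
\end{proof}

In the next two proofs, $\kappa=1/2-\delta/8$, $\zeta=\delta/8$, and $\hat f$ is the estimator of Lemma \ref{lem:fit} with $K=\lfloor n^\kappa\rfloor$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:all}(I):}
Take $q=q_*$. By (\ref{chord}), $\phi\le I_\epsilon^*$ on $[\epsilon,1]$, so every $f\in\F$ satisfies (\ref{rowinfo}). Theorem \ref{thm:block} and Lemma \ref{lem:fit} give (a). For (b), reject when $\inf_{g\in\mathcal M}D(\hat f,g)>n^{-a}/2$. For (c), compute $\hat f$ and $\hat g$ from the two graphs and reject when $D(\hat f,\hat g)>n^{-a}/2$. Either test can err only if an estimation error is at least $n^{-a}/4$. By Markov's inequality this has probability $O(n^{-a})$. \qed

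\medskip
\noindent{\bf Proof of Theorem \ref{thm:er}(I):}
Put $f_i=\sum_{j\ne i}f_{ij}$. For a small constant $\gamma>0$, let
\[
U_f=\{i:|f_i-(n-1)q|>\gamma n\},\qquad
W=\sum_i\big[(d_i-(n-1)pq)^2-d_i\big].
\]
Then
\[
\E_fW=p^2\sum_i\big(f_i-(n-1)q\big)^2-p^2\sum_{i\ne j}f_{ij}^2 .
\]
Changing $A_{ij}$ changes $W$ by $O(d_i+d_j+d)$, so the Efron--Stein inequality gives $\mathrm{Var}_f(W)\le Cnd^3$. By Chebyshev's inequality, $P_q(W>n^{0.8})=O(n^{-1/2})$. If $|U_f|>n^{0.9}$, then $\E_fW\ge\gamma^2d^2n^{0.9}-d^2$, and so $P_f(W\le n^{0.8})=O(n^{-1/2})$.

Suppose next that $|U_f|\le n^{0.9}$, which includes the case $f=q$. Let $\tilde f$ equal $q$ on the pairs meeting $U_f$ and equal $f$ elsewhere. Then $D(f,\tilde f)\le n^{-0.1}$. Since $\phi\ge0=\phi(q)$, inequality (\ref{chord}) gives, for every $i$ and sufficiently small $\gamma$,
\[
p\sum_{j\ne i}\phi(\tilde f_{ij})\le d\big(I_\epsilon(q)+\gamma|\log(q_*/q)|\big)\le\Big(\frac12-\frac\delta4\Big)\log n .
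\]
Theorem \ref{thm:block} applies to $\tilde f$. Lemma \ref{lem:fit} then gives $\E_fD(\hat f,f)=O(n^{-2a})$ for some $a\in(0,1/20]$. The test that rejects when $W>n^{0.8}$ or $D(\hat f,q)>n^{-a}/2$ therefore has risk $O(n^{-a})$. \qed

\subsection{From small divergence to indistinguishability}

Let $(\Omega,\mu)$ be a finite probability space, which may depend on $n$. A symmetric function $w$ on $\Omega^2$ is \emph{centred} if $\int w(x,y)\,d\mu(y)=0$ for all $x$. Let $\|w\|$ be its norm as an integral operator on $L^2(\mu)$.

We use the following inequality of Gin\'e, Lata\l a and Zinn \cite[Theorem 3.3 and Corollary 3.4]{GLZ00}, in its undecoupled form \cite{PM95}. If $H$ is symmetric and centred, $|H|\le1$, and $X_1,\dots,X_n$ are independent with law $\mu$, then for $x>0$ and universal constants $c,C$,
\begin{equation}\label{glz}
\PP\Big(\Big|\sum_{i<j}H(X_i,X_j)\Big|\ge x\Big)\le C\exp\Big(-c\min\Big\{\frac{x^2}{n^2},\frac x{n\|H\|},\frac{x^{2/3}}{n^{1/3}},x^{1/2}\Big\}\Big).
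\end{equation}

The next proof restricts the second moment to pairs of models with small overlap and compares it with a low-degree expansion. This idea comes from Bandeira et al.\ \cite{BEH22}. The second step is in the spirit of the relations between information and estimation error used in \cite{DAM17}.

\begin{Lemma}\label{lem:tv}
Fix $q,\gamma\in(0,1)$. Suppose $d\to\infty$ and $d=O(\log n)$. Let $w$ be a random symmetric function on $\Omega^2$ that is always centred and always satisfies $0\le q+w\le1$ and $\|w\|\le d^{-10}$. Let $\omega_1,\dots,\omega_n$ be independent with law $\mu$ and independent of $w$, and put $f_{ij}=q+w(\omega_i,\omega_j)$. Let $\bar P=\E P_f$ and $Q=P_q$. Define $\bar P^+$ and $Q^+$ in the same way with $(1+\gamma)p$ in place of $p$. If
\[
\KL(\bar P^+\|Q^+)=O(n/d^{10}),
\]
then $\TV(\bar P,Q)\to0$.
\end{Lemma}

\begin{proof}
For two arrays $f,f'$ and a pair of nodes $e$, put
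\[
u_e=\lambda(f_e-q)(f'_e-q),\qquad Z=\sum_eu_e,\qquad Y=\prod_e(1+u_e).
\]
By (\ref{inner}), $Y=\int\ell_f\ell_{f'}\,dQ$ and $0\le Y\le e^Z$. Let $z_0=n/d^3$.

\smallskip
\emph{Step 1: the restricted second moment.} Let $\PP_0$ and $\E_0$ refer to independent copies $f,f'$. We claim that
\begin{equation}\label{second}
\E_0\big[Y\one[Z\le z_0]\big]\le1+o(1).
\end{equation}
Given the two kernels $w,w'$, apply (\ref{glz}) to $w\otimes w'$ on the space $(\Omega^2,\mu^2)$. This kernel is centred and has norm at most $d^{-20}$. For $d^3\le t\le z_0$ and $x=t/\lambda$, the four terms in the minimum are at least constant multiples of $td$, $td^{19}$, $td^{1/3}$ and $td$. Hence $\PP_0(|Z|\ge t)\le e^{-4t}$ in this range. For $\mathcal A=\{|Z|\le z_0\}$ we obtain
\begin{equation}\label{tails}
\PP_0(\mathcal A^c)\le e^{-4z_0},\qquad \E_0\big[e^{2|Z|}\one_{\mathcal A}\big]\le e^{2d^3}+1 .
\end{equation}

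Write $\prod_e(1+zu_e)=\sum_{m\ge0}Y_mz^m$, and let $m_0=\lceil d^4\rceil$. For complex $z$ with $|z|=2$ and real $u$, we have $|1+zu|\le\exp(u\,\mathrm{Re}\,z+2u^2)$. Since $\sum_eu_e^2\le Cd^2$, Cauchy's estimate gives $|Y_m|\le2^{-m}e^{2|Z|+Cd^2}$. We also have $|Y_m|\le n^{2m}$. By (\ref{tails}),
\[
\sum_{m>m_0}\E_0\big[|Y_m|\one_{\mathcal A}\big]\to0,\qquad
\sum_{m\le m_0}\E_0\big[|Y_m|\one_{\mathcal A^c}\big]\to0 .
\]
Moreover $Y\le e^{-z_0}$ when $Z<-z_0$, and $Y_0=1$. So (\ref{second}) follows once we show that
\begin{equation}\label{low}
\sum_{m=1}^{m_0}\E_0Y_m=\sum_{1\le|F|\le m_0}\lambda^{|F|}\Big(\E\prod_{\{i,j\}\in F}w(\omega_i,\omega_j)\Big)^2\to0 .
\end{equation}
Here $F$ ranges over sets of pairs, viewed as graphs.

Given $w$, the expectation in (\ref{low}) factors over the components of $F$. It vanishes if $F$ has a node of degree one, because $w$ is centred. Integrating out the inner nodes of a path of length $l$ gives the $l$th iterated kernel of $w$. Its absolute value is at most $d^{-10(l-2)_+}$, because every row of $w$ has $L^2$ norm at most $1$.

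A connected graph $F$ of minimum degree at least two is either a cycle or a union of paths, possibly closed, that join nodes of degree at least three and have inner nodes of degree two. Let $b(F)$ be the product of $d^{-10(l-2)_+}$ over these paths, counting a cycle as one closed path. The expectation for $F$ is at most $b(F)\le1$ in absolute value. Thus the sum in (\ref{low}) is at most $e^\Sigma-1$, where $\Sigma$ is the sum of $\lambda^{|F|}b(F)$ over such connected $F$ with at most $m_0$ edges.

Cycles contribute at most $\sum_{l\ge3}(Cd)^ld^{-10(l-2)}=o(1)$ to $\Sigma$. Any other $F$ has $r\ge1$ more edges than nodes. It then has $v\le2r$ nodes of degree at least three, joined by $v+r$ paths. There are at most $n^v$ choices of these nodes and $v^{2(v+r)}$ choices of the ends of the paths. Summing over the length and the inner nodes of one path gives at most
\[
\sum_{l\ge1}n^{l-1}\lambda^ld^{-10(l-2)_+}\le Cd^2/n .
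\]
So these graphs contribute at most
\[
\sum_{r=1}^{m_0}\sum_{v=1}^{2r}n^vv^{2(v+r)}\Big(\frac{Cd^2}n\Big)^{v+r}\le\sum_{r=1}^{m_0}\Big(\frac{Cr^7d^6}n\Big)^r=o(1).
\]
This proves (\ref{low}) and (\ref{second}).

\smallskip
\emph{Step 2: the posterior overlap.} From now on, $\PP$ and $\E$ refer to the following experiment. Draw $f$, then draw $G$ from $P_f$, and then draw $f'$ from the posterior law of $f$ given $G$. Let $L=(d\bar P/dQ)(G)$. The triple $(f,f',G)$ has density $\ell_f\ell_{f'}/L$ with respect to $\PP_0\otimes Q$. Hence, for every event $\mathcal C$ determined by $(f,f')$,
\begin{equation}\label{change}
\E[L\one_{\mathcal C}]=\E_0[Y\one_{\mathcal C}].
\end{equation}
Also $\PP(L\le y)\le y$ for $y>0$. Since $Y\le e^Z$, for $t>0$ we get
\[
\PP(Z\le-t)\le\PP(L\le e^{-t/2})+e^{t/2}\,\E\big[L\one[Z\le-t]\big]\le2e^{-t/2}.
\]
Thus $\E Z_-\le4$. Given $G$, the arrays $f,f'$ are independent and identically distributed, so
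\[
\E Z=\lambda\sum_e\E M_e^2,\qquad M_e=\E[f_e-q\mid G].
\]

To bound this sum, colour each edge of $\mathcal G(n,(1+\gamma)p,f)$ blue with probability $1/(1+\gamma)$ and red otherwise. We may take $G$ to be the blue graph, with edge indicators $A_e$. Given $G$, a pair $e$ with $A_e=0$ is red with probability
\[
\alpha_e=\gamma p\,\E\Big[\frac{f_e}{1-pf_e}\Bigm|G\Big].
\]
Under $Q^+$, these pairs are red independently with probability $\alpha=\gamma pq/(1-pq)$. We have $\alpha_e-\alpha=\gamma p(M_e+O(p))$ and $\alpha_e,\alpha\le2\gamma p$. The divergence between the two Bernoulli laws is therefore at least $(\alpha_e-\alpha)^2/(4\gamma p)$.

Colouring does not increase the divergence. Also, the divergence from a product law is at least the sum of the marginal divergences. The chain rule now gives
\[
\KL(\bar P^+\|Q^+)\ge\sum_e\E\Big[\frac{(\alpha_e-\alpha)^2}{4\gamma p}\one[A_e=0]\Big]\ge cp\sum_e\E\big[M_e^2\one[A_e=0]\big]-Cn^2p^3 .
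\]
Pairs with $A_e=1$ contribute at most $\lambda n^2p\le Cd^2$ to $\E Z$. Hence $\E Z_+\le\E Z+4=O(n/d^{10})$, and Markov's inequality gives $\PP(Z\le z_0)\to1$.

\smallskip
\emph{Step 3: conclusion.} Let $\mathcal C=\{Z\le z_0\}$. By (\ref{second}), (\ref{change}), Step 2 and $\E L^{-1}\le1$,
\[
\E\big[(L^{1/2}-L^{-1/2})^2\one_{\mathcal C}\big]\le\E[L\one_{\mathcal C}]+\E L^{-1}-2\PP(\mathcal C)\le o(1).
\]
So $L\to1$ in probability, and $\TV(\bar P,Q)=\E(1-1/L)_+\to0$.
\end{proof}

\subsection{Above the threshold}

We first give a way to show that a model is far from $P_q$. It uses a log-likelihood maximized over relabellings.

\begin{Lemma}\label{lem:far}
Let $0<b\le q$. Suppose $f\in\F$ has all entries at least $b$, and let $\mathcal O(f)$ be the set of arrays obtained from $f$ by relabelling the nodes. Then
\[
D(f,q)\ge\frac{p\sum_{i<j}\phi(f_{ij})-\log|\mathcal O(f)|}{nd\log(1/b)} .
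\]
Moreover, if $\bar f$ is the mean entry of $f$, then $2D(f,q')\ge D(f,q)-|\bar f-q|$ for every $q'\in[\epsilon,1]$.
\end{Lemma}

\begin{proof}
Put
\[
T=\max_{g\in\mathcal O(f)}\sum_{i<j}\big[A_{ij}\log(g_{ij}/q)-p(g_{ij}-q)\big].
\]
Then $T/\log(1/b)$ is a stable index. Taking $g=f$ gives $\E_fT\ge p\sum_{i<j}\phi(f_{ij})$. On the other hand,
\[
e^{\E_qT}\le\E_qe^T\le\sum_{g\in\mathcal O(f)}\prod_{i<j}\big(1+p(g_{ij}-q)\big)e^{-p(g_{ij}-q)}\le|\mathcal O(f)| .
\]
This proves the first claim. The number of edges is a stable index, so (\ref{l1}) gives $D(f,q')\ge D(\bar f,q')$. The second claim follows from $D(f,q)\le D(f,q')+D(q',\bar f)+D(\bar f,q)$.
\end{proof}

The main construction gives a small fraction of the nodes one of $k\gg\sqrt n$ classes each. The edges from these nodes to the rest carry slightly too little information to reveal the classes. The edges among them supply enough extra information for Lemma \ref{lem:far}. However, those edges follow a random $k\times k$ pattern, which is too large to be learned from the graph.

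\medskip
\noindent{\bf Proof of Theorem \ref{thm:er}(II):}
For an integer $M$, choose $\varphi_1:\mathbb Z_M\to[\epsilon,1]$ with mean $q$ and with all values but at most one in $\{\epsilon,1\}$. For $0\le t\le1$, put
\[
\varphi_t=q+t(\varphi_1-q),\qquad J(t)=\frac1M\sum_{z\in\mathbb Z_M}\phi(\varphi_t(z)).
\]
The function $J$ is continuous and $J(0)=0$. Equality holds in (\ref{chord}) at $x=\epsilon$ and $x=1$, so $J(1)\ge I_\epsilon(q)-C/M$. We can therefore fix $M$ and $t_0<1$ such that
\[
J_0:=J(t_0)=\frac{1+\delta/2}{1+\delta}\,I_\epsilon(q).
\]
With $\kappa=1/2+\delta/4$, the hypothesis says that $dJ_0\ge\kappa\log n$. For $t\le t_0$, all values of $\varphi_t$ are at least $b=q(1-t_0)$. We define $\Pi_n$ in two cases, according to the value of $d$.

\smallskip
\emph{Case 1: $dJ_0\ge4\log n$.} Let $f_{ij}=\varphi_{t_0}(\xi_{ij})$, where the $\xi_{ij}$, $i<j$, are independent and uniform on $\mathbb Z_M$. The mixture of the laws $P_f$ is exactly $P_q$. We have
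\[
\bar f=q+o_P(1),\qquad p\sum_{i<j}\phi(f_{ij})=\Big(\frac12+o_P(1)\Big)ndJ_0,\qquad \log|\mathcal O(f)|\le\log n!\le\frac{ndJ_0}4 .
\]
Lemma \ref{lem:far} gives (\ref{hidden}).

\smallskip
\emph{Case 2: $\kappa\log n\le dJ_0<4\log n$.} Choose $t=t_n\le t_0$ with $dJ(t)=\kappa\log n$, and write $\varphi=\varphi_t$. Put
\[
\beta=\delta/4,\qquad k=\lceil n^{\kappa(1-3\beta/4)}\rceil,\qquad h=\lceil e^{\sqrt{\log n}}\rceil .
\]
Then $n^{1/2+\delta/16}\le k\le n$. Also $h=n^{o(1)}$, and $h$ grows faster than every power of $d$.

Give the nodes independent types $\omega_i=(\sigma_i,z_i)$, consisting of a class and a phase. With probability $\beta$, node $i$ is \emph{fine}, and $\sigma_i$ is uniform on a set of $k$ fine classes. Otherwise it is \emph{coarse}, and $\sigma_i$ is uniform on a disjoint set of $h$ coarse classes. The phase $z_i$ is uniform on $\mathbb Z_M$ and independent of $\sigma_i$. For each unordered pair of classes $\sigma,\sigma'$, possibly equal, draw an independent uniform shift $\xi_{\sigma\sigma'}\in\mathbb Z_M$. Let $S$ be the set of fine nodes, and define
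\[
f_{ij}=q+w(\omega_i,\omega_j)=
\begin{cases}\varphi(z_i+z_j+\xi_{\sigma_i\sigma_j}),&i\in S\text{ or }j\in S,\\ q,&\text{otherwise.}\end{cases}
\]
The kernel $w$ is determined by the shifts. It is centred because the phases are uniform.

\smallskip
\emph{Step 1: the model is far from every constant.} We have $|S|=(\beta+o_P(1))n$, so $(\beta-\beta^2/2+o_P(1))n^2$ pairs meet $S$. The variables $z_i+z_j$, $i<j$, are uniform and pairwise independent. Given the classes and shifts, Chebyshev's inequality therefore gives $\bar f=q+o_P(1)$ and
\[
p\sum_{i<j}\phi(f_{ij})=\Big(\beta-\frac{\beta^2}2+o_P(1)\Big)\kappa n\log n .
\]
For the given shifts, every member of $\mathcal O(f)$ is determined by a vector of types with $|S|$ fine nodes. Hence
\[
\log|\mathcal O(f)|\le n\log(2Mh)+|S|\log k=\Big(\beta-\frac{3\beta^2}4+o_P(1)\Big)\kappa n\log n .
\]
The difference is $(\beta^2/4+o_P(1))\kappa n\log n$, and $\log n>dJ_0/4$. By Lemma \ref{lem:far}, there is a constant $\eta>0$ such that $\min_{q'}D(f,q')\ge\eta$ with probability tending to one.

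\smallskip
\emph{Step 2: the divergence is small.} Let $p^+=(1+\beta/8)p$. In this step, $Q$, $\ell$ and $\lambda$ are defined with $p^+$ in place of $p$. We show that the mixture $\bar P^+$ of the laws of $\mathcal G(n,p^+,f)$ satisfies
\begin{equation}\label{klbound}
\KL(\bar P^+\|Q)=o(n/d^{10}).
\end{equation}

We begin with a bound for a \emph{cell}, meaning a set of $r$ pairs with $f_e=\varphi(y_e+\xi)$, where the $y_e$ are fixed and $\xi$ is one uniform shift. Let $\ell$ be the density of its edge indicators after averaging over $\xi$. Expand the product in (\ref{inner}) and average over two independent shifts. The linear terms vanish, so
\begin{equation}\label{cell}
\int\ell^2dQ\le(1+\lambda)^r-\lambda r\le e^{\lambda^2r^2}.
\end{equation}
The last step uses $e^x\le x+e^{x^2}$. By Jensen's inequality, the divergence of the cell from $Q$ is at most $\lambda^2r^2$.

By convexity, revealing part of the randomness in $f$ can only increase the expected divergence. Reveal $S$, all the phases, and the classes of the coarse nodes. By Chernoff's bound, with probability at least $1-1/n$,
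\begin{equation}\label{typical}
n-|S|\le(1-\beta)n+n^{2/3}\quad\text{and every coarse class has at most }2n/h\text{ nodes}.
\end{equation}
The divergence is always at most $\lambda n^2$, by (\ref{inner}). So the failure of (\ref{typical}) contributes $O(d)$. From now on, fix revealed values that satisfy (\ref{typical}).

Reveal also the shifts between fine and coarse classes. The edges outside $S$ have law $Q$ and are independent of everything else. The rows $(A_{ij})_{j\notin S}$, $i\in S$, are conditionally independent. Given all the types, the edges inside $S$ are independent of these rows and of the revealed shifts. By the chain rule and convexity, the expected divergence is at most
\begin{equation}\label{split}
\sum_{i\in S}\E\,\KL(R_i\|Q)+\E\,\KL(R_S\|Q).
\end{equation}
Here $R_i$ is the conditional law of row $i$, and $R_S$ is the law of the edges inside $S$ given all the types.

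The law $R_S$ is a product of cells, one for each unordered pair of fine classes. The sum of their squared sizes counts ordered pairs of node pairs in the same cell. Two such node pairs are equal, share one node, or are disjoint, so the expected sum is at most $n^2+n^3/k+2n^4/k^2\le4n^4/k^2$. By (\ref{cell}),
\begin{equation}\label{inside}
\E\,\KL(R_S\|Q)\le Cd^2n^2/k^2\le Cd^2n^{1-\delta/8}.
\end{equation}

Now fix $i\in S$, and number the fine classes $1,\dots,k$. The density of $R_i$ is $k^{-1}\sum_{\sigma=1}^k\ell_\sigma$, where $\ell_\sigma$ is the density associated with the row $(\varphi(z_i+z_j+\xi_{\sigma\sigma_j}))_{j\notin S}$. As functions of the shifts, $\ell_1,\dots,\ell_k$ are independent and identically distributed. Let $\bar\ell$ be their expectation. We use the divergence form of the soft covering argument \cite{H06}. By symmetry and Jensen's inequality,
\[
\E\,\KL(R_i\|Q)=\E\int\ell_1\log\Big(\frac1k\sum_\sigma\ell_\sigma\Big)dQ\le\E\int\ell_1\log\Big(\bar\ell+\frac{\ell_1}k\Big)dQ .
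\]
For $x,y\ge0$ and $0<\theta\le1$, we have $\log(x+y)\le|x-1|+y^\theta/\theta$. Hence
\begin{equation}\label{row}
\E\,\KL(R_i\|Q)\le\int\bar\ell\,|\bar\ell-1|\,dQ+\frac1{\theta k^\theta}\,\E\int\ell_1^{1+\theta}dQ .
\end{equation}

The density $\bar\ell$ is a product of $h$ cells of size at most $2n/h$. By (\ref{cell}), $\int(\bar\ell-1)^2dQ\le Cd^2/h$. So the first term in (\ref{row}) is at most $Cd/\sqrt h$.

For the second term, (\ref{renyi}) gives $\int\ell_1^{1+\theta}dQ\le Ce^X$, where
\[
X=p^+\sum_{j\notin S}\psi_\theta\big(\varphi(z_i+z_j+\xi_{1\sigma_j})\big).
\]
Grouped by coarse class, $X$ is a sum of $h$ independent variables in $[0,Cd/h]$. Hoeffding's lemma gives $\E e^X\le\exp(\E X+Cd^2/h)$. By (\ref{typical}) and $(1+\beta/8)(1-\beta)<1-7\beta/8$,
\[
p^+(n-|S|)J(t)\le\Big(1-\frac{7\beta}8\Big)\kappa\log n .
\]
Take $\theta$ to be a sufficiently small constant. Then (\ref{psi}) and $d=O(\log n)$ give
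\[
\E X\le\theta\Big(1-\frac{13\beta}{16}\Big)\kappa\log n .
\]
Since $\log k\ge(1-12\beta/16)\kappa\log n$, the second term in (\ref{row}) is $O(n^{-\theta\kappa\beta/16})$. Combining this with (\ref{split}) and (\ref{inside}) bounds the divergence by $C(nd/\sqrt h+n^{1-c})$. This proves (\ref{klbound}).

\smallskip
\emph{Step 3: application of Lemma \ref{lem:tv}.} The fourth power of $\|w\|$ is at most the trace of the fourth power of the operator. Thus
\[
\E\|w\|^4\le\E\big[w(\omega_1,\omega_2)w(\omega_2,\omega_3)w(\omega_3,\omega_4)w(\omega_4,\omega_1)\big]\le6/h .
\]
Indeed, if the four classes are distinct, the average over the shifts is zero, and two given nodes have the same class with probability at most $1/h$. So the event $\mathcal E=\{\|w\|\le d^{-10}\}$ has probability tending to one.

Let $\Pi_n$ be the law of $f$ given $\mathcal E$. The conclusion of Step 1 remains valid. The event $\mathcal E$ depends only on the shifts, so the types keep their law and remain independent of $w$. Revealing whether $\mathcal E$ occurs increases the expected divergence by at most $\log2$. Hence the conditioned mixture at density $p^+$ has divergence at most
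\[
\frac{o(n/d^{10})+\log2}{\PP(\mathcal E)}=O(n/d^{10}).
\]
Lemma \ref{lem:tv} with $\gamma=\beta/8$ gives the second limit in (\ref{hidden}).

\smallskip
Take $\eta$ to be the smaller of the constants from the two cases. By (\ref{hidden}), the type I error of any test and its $\Pi_n$-average probability of accepting $H_0$ sum to $1-o(1)$. Since $\Pi_n(H_1)\to1$, its risk is at least $1-o(1)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:all}(II):}
Apply Theorem \ref{thm:er}(II) with $q=q_*$. The claim for problem (b) follows from (\ref{hidden}) as above. For problem (c), compare the null pair $(q,q)$ with the pair $(f,q)$, where $f$ has law $\Pi_n$.

For estimation, let $X=D(\hat f,q)$. If $D(f,q)\ge\eta$, then $D(\hat f,f)\ge(\eta-X)_+$. By (\ref{hidden}),
\[
\E_qD(\hat f,q)+\int\E_fD(\hat f,f)\,d\Pi_n(f)\ge\E_qX+\E_q(\eta-X)_+-o(1)\ge\eta-o(1).
\]
One of the two terms on the left is at least $\eta/2-o(1)$. \qed

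\end{document}
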